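# The Price of Short Cycles in Deterministic Perturbation Gradient Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Random Direction Kiefer-Wolfowitz (RDKW) algorithm can be run with a fixed cycle of perturbations in place of random ones, and earlier work has made this cycle as short as possible. We ask what is lost by shortening it. On convex quadratics in dimension $p$ with Hessian trace at most one, Bernoulli perturbations admit a step-size independent of $p$. We consider cycles of at most $P$ perturbations of equal norm, and the largest step-size at which one cycle never increases any such objective. We show that this step-size is of order $\log(2P/p)/p$ for all $p+1\le P\le e^{p/\log p}$, and determine it up to a factor $\log p$ for longer cycles. In particular, the Bernoulli step-size requires an exponentially long cycle. Above our upper bound, one cycle can multiply the objective by an exponential factor. If the cycle has one direction well separated from its successors, the algorithm actually diverges on some convex quadratic.

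## I. Introduction

In simulation-based optimization, gradients have to be estimated from measurements of the objective. The scheme of Kiefer and Wolfowitz [1] spends $2p$ measurements on each update of a $p$-dimensional parameter. RDKW [2] and Simultaneous Perturbation Stochastic Approximation (SPSA) [3] spend two, by probing along a single random direction.

In [4], the random directions were replaced by lexicographic and Hadamard cycles. In [5], Chandramouli, Prabuchandran, Sai Koti Reddy and Bhatnagar described a general class of cycles for RDKW. They also constructed a member of the least possible length, $p+1$, from a circulant matrix. Their analysis uses vanishing step-sizes and gives the same conclusion for every member of the class. In [6], rates were derived for variants that hold the parameter fixed during a cycle. There too, short cycles are preferable.

A separate line of work shows that random directions permit step-sizes of order $1/\operatorname{tr}H$, where $H$ is the Hessian [7], [8]. The exact mean-square stability threshold for Gaussian directions was found in [9]. Determinism is known to have a cost: cyclic coordinate descent can be much slower than its randomized version [10]. The closest result to ours is that of Peng, Tang and Jia [11]. They show that deterministic methods need a number of measurements at least proportional to $p$ on smooth functions of low curvature trace. Their bound treats all deterministic methods alike, so it says nothing about the cycle length or about divergence.

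In this paper, we ask how large a step-size a cycle of given length can support. We have not found this question in the literature. Our contributions are as follows.

- We show that no cycle of $P$ equal-norm perturbations supports a step-size above $C\log(2P/p)/(p\operatorname{tr}H)$, whatever its directions and their order.
- We construct cycles that attain this bound, up to a constant, for all $P\le e^{p/\log p}$.
- Once $P$ exceeds a fixed power of $p$, the cycles can be taken $\pm1$-valued, so they also serve for SPSA. For these we prove a contraction rate proportional to the enlarged step-size on ill-conditioned problems.

Throughout, $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm.

## II. Conditions on the Step-Size

In this section, we state the problem and reduce it to a question about matrix products. With a constant step-size $a$, two-simulation RDKW is
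$$\theta_j=\theta_{j-1}-a\,\frac{J(\theta_{j-1}+\delta d_j)-J(\theta_{j-1}-\delta d_j)}{2\delta}\,d_j. \tag{1}$$
A *cycle* is a sequence $d_1,\dots,d_P\in\mathbb R^p$, $p\ge2$, repeated periodically, with the following properties.

**P1.** $\sum_{j=1}^P d_jd_j^\top=PI$.

**P2.** $\sum_{j=1}^P d_j=0$.

**P3.** $\|d_j\|^2=p$ for every $j$.

The first two are the conditions of [5]. The third holds for the lexicographic, Hadamard and circulant cycles.

Let $\mathcal Q$ be the set of objectives $J(\theta)=\frac12\theta^\top H\theta$ with $H\succ0$ and $\operatorname{tr}H\le1$. For a given cycle, we call $a$

- *safe* if $J(\theta_P)\le J(\theta_0)$ for all $J\in\mathcal Q$ and all $\theta_0$;
- *stable* if the iterates are bounded for all $J\in\mathcal Q$ and all $\theta_0$.

Safe step-sizes are stable. Let $a^*(p,P)$ be the supremum of the safe step-sizes over all cycles of length at most $P$.

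We call $d_m$ *isolated* if $|d_m^\top d_{m+j}|\le p/2$ for $1\le j\le P/4$. The circulant cycle is a regular simplex, with $d_i^\top d_j=-1$ for $i\ne j$, so all its directions are isolated.

**Remark 1.** For a symmetric Bernoulli vector $d$ and any $g$,
$$\mathbb E[(d^\top g)^2d^\top Hd]\le\|g\|^2\operatorname{tr}H+2g^\top Hg\le3\|g\|^2 .$$
Hence with $a=1/3$, a random step lowers $J\in\mathcal Q$ by at least $\|\nabla J\|^2/6$ in expectation, in every dimension.

**Remark 2.** With martingale difference measurement noise, $\mathbb E\theta_j$ obeys (1) and $\mathbb EJ(\theta_j)\ge J(\mathbb E\theta_j)$. Our negative results therefore hold in expectation under noise.

**Remark 3.** P3 cannot be dropped, because unequal norms can encode a step-size schedule. Use Young's $k$ Chebyshev steps [12] along each coordinate, once with each sign. This satisfies P1 and P2 with $P=2kp$, and it is safe for $a=P/p^2$.

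From now on we put
$$u_j=d_j/\sqrt p,\qquad R=P/p,\qquad T=ap,$$
and replace $H$ by $TH$. Then $\sum_ju_ju_j^\top=RI$, $\operatorname{tr}H\le T$, and (1) reads $\theta_j=(I-u_ju_j^\top H)\theta_{j-1}$. If $H=VV^\top$ and $y=V^\top\theta$, the objective is proportional to $\|y\|^2$. One cycle multiplies $y$ by
$$M(V)=(I-w_Pw_P^\top)\cdots(I-w_1w_1^\top),\qquad w_j=V^\top u_j. \tag{2}$$

To prove negative results, we may use any $V$ with one or two columns and $\|V\|_F^2\le T$. A strict lower bound on the norm or spectral radius of $M(V)$ persists when $V$ is padded with zero columns and perturbed to an invertible matrix.

For $T\le2$ every factor in (2) is a contraction, so $a=2/p$ is always safe. For the circulant cycle, $V=\sqrt T u_1$ gives $M=(1-T)(1-T/p^2)^p$. Its largest safe step-size and its largest stable step-size are therefore both $(2+O(1/p))/p$.

## III. Construction of the Perturbation Sequences

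We give a construction for long cycles and then derive shorter cycles from it.

### A. Long cycles

Let $\eta_1,\dots,\eta_{P_0}\in\{\pm1\}^p$ be the Hadamard cycle of [4], for which $p<P_0\le2p$. Let $\circ$ denote the entrywise product.

> **Algorithm 1.** Input: $p$ and $T$, with $1\le T\le p/(400\log p)$.
>
> 1. Set $n=\lceil p^{200}e^{200T}\rceil$.
> 2. Draw $\Delta_1,\dots,\Delta_n$ independently and uniformly from $\{\pm1\}^p$.
> 3. For $i=1,\dots,P_0$, append the *pass* $\eta_i\circ\Delta_1,\dots,\eta_i\circ\Delta_n$.

For each $j$, the vectors $\eta_i\circ\Delta_j$ form a cycle. The output thus satisfies P1–P3 exactly, with $P=nP_0$. The draw is made only once. Theorem 6 shows that a typical outcome works for all Hessians simultaneously, including those chosen with knowledge of the cycle.

### B. Short cycles

Let $m\le p/3$, and take a cycle of length $P_m$ in $\mathbb R^m$ for which $T/m$ is safe. Place a copy on each of the $p$ cyclic intervals of $m$ coordinates. Rescale the vectors to norm $\sqrt p$ and run the copies one after another. Every coordinate is covered equally often, so this is a cycle of length $pP_m$.

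While one copy runs, the algorithm acts on the restriction of $J$ to an affine subspace. The Hessian of this restriction is a principal submatrix of $H$, so its trace is at most $T$. No copy can increase $J$, and therefore $T/p$ is safe.

We let the first interval be followed by the $p-2m+1\ge p/3$ intervals disjoint from it. The last direction of the first copy is then isolated.

## IV. Stability Analysis

We first prove two lemmas that limit the step-size of any cycle, and then two lemmas about Algorithm 1. The theorems follow in Section IV-C.

### A. Lemmas for arbitrary cycles

We use two classical facts. The first is Chebyshev's inequality: a real polynomial $f$ of degree $D\ge1$ with leading coefficient $\beta$ satisfies
$$\max_{|x|\le X}|f(x)|\ge2|\beta|(X/2)^D. \tag{3}$$

The second is the averaging argument for products of linear forms (cf. [13]). Let $G$ be a centred Gaussian vector, and let $x_j^\top G$ have variance $\sigma_j^2>0$ for $j\le L$. Then some unit vector $b$ in the support of $G$ satisfies
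$$\prod_{j\le L}(x_j^\top b)^2\ge\prod_{j\le L}\frac{\sigma_j^2}{4\,\mathbb E\|G\|^2}. \tag{4}$$
To see this, take $b=G/\|G\|$ and compute expected logarithms. Use Jensen's inequality and the fact that $\mathbb E\log\zeta^2>-\log4$ for a standard normal $\zeta$.

**Lemma 1.** *Let $N\ge1$. Let $f$ be a polynomial with $|f|\le1$ on $[-1,1]$ and $|f|\le e^N$ on the complex disc $|z|\le2$. Then $|f'(0)|\le eN$. If $f(0)=1$, then $f$ has no zero in $|z|\le1/(5N)$.*

*Proof.* Put $h(\zeta)=f(\sin\zeta)$. On the strip $|\operatorname{Im}\zeta|\le1$ we have $|\sin\zeta|<2$, so the three-lines theorem gives $|h(\zeta)|\le e^{N|\operatorname{Im}\zeta|}$. Thus $|h|\le e$ on $|\zeta|\le1/N$, and Cauchy's estimate gives the first claim.

If $h(0)=1$, Schwarz's lemma gives $|h(\zeta)-1|\le(e+1)N|\zeta|<1$ for $|\zeta|\le1/(4N)$. This disc contains $\arcsin z$ whenever $|z|\le1/(5N)$. ∎

The next lemma finds a vector that correlates with an initial stretch of directions and is exactly orthogonal to the next one. The directions may repeat, or nearly repeat, in any pattern.

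**Lemma 2.** *Let $x_1,\dots,x_Q$ be unit vectors with $\sum_jx_jx_j^\top\preceq\rho I$. Let $K$ be a positive integer with $e^K\ge4\rho$ and $2K\rho<Q$. Then there are an integer $L$ with $K\le L<Q$ and a unit vector $b\in\operatorname{span}\{x_j\}$ such that*
$$b\perp x_{L+1},\qquad\prod_{j\le L}(x_j^\top b)^2\ge(e^{-28}/K)^L .$$

*Proof.* We grow a covariance matrix $\Sigma(\tau)$ for $0\le\tau\le2K$, starting from zero. Write $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$ and $r_j=\|x_j\|_\Sigma$. At time $\tau$, let $L(\tau)+1$ be the first index with $r_j<1$, and set $\dot\Sigma=x_{L+1}x_{L+1}^\top$.

Since $\operatorname{tr}\Sigma=\tau$, we have $L\le\sum_jr_j^2\le\rho\tau<Q$, so the process is well defined. Each index is used for at most unit time, and the current index has been used for less. Hence $\tau<L+1$, and so $L\ge K$ when $\tau\ge K$.

For $j\le L(\tau)$, put $\gamma_j=x_j^\top x_{L+1}$ and
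$$\sigma_j=\|x_j-\gamma_jx_{L+1}\|_\Sigma\ge r_j-|\gamma_j|,\qquad\lambda_j=\max\Big\{0,\log\frac1{2\sigma_j}\Big\}.$$
If $\lambda_j>0$, then $|\gamma_j|>1/2$ and $1\le r_j<3/2$. In that case $\dot r_j=\gamma_j^2/(2r_j)\ge1/12$. Since $r_j$ never decreases and $\sigma_j\ge r_j-1$,
$$\int\lambda_j\,d\tau\le12\int_1^{3/2}\log\frac1{2(r-1)}\,dr=6 .$$

Let $\tau_j$ be the first time in $[K,2K]$ at which $j\le L(\tau)$. Put $W=\int_K^{2K}e^{-\tau}L(\tau)\,d\tau$, and note that $W\ge Ke^{-K}/2$. Then
$$\int_K^{2K}e^{-\tau}\sum_{j\le L(\tau)}\lambda_j\,d\tau\le6\sum_{j\le L(2K)}e^{-\tau_j}=6\big(W+e^{-2K}L(2K)\big)\le12W .$$
The last step uses $L(2K)\le2K\rho\le Ke^K/2$.

At some time in $[K,2K]$ we therefore have $\sum_{j\le L}\lambda_j\le12L$, which gives $\prod_{j\le L}\sigma_j\ge(e^{-12}/2)^L$. Apply (4) to the orthogonal projection of an $N(0,\Sigma)$ vector onto $x_{L+1}^\perp$. Its mean squared norm is at most $2K$, and $e^{-24}/32>e^{-28}$. ∎

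### B. Lemmas for a random pass

In this subsection, $T$ and $n$ are as in Algorithm 1, and $u_j=\Delta_j/\sqrt p$. We take $p$ large, so that $n\le e^p$. "With high probability" means with probability tending to one as $p\to\infty$, uniformly in $T$. We use the standard bound
$$\mathbb E\,e^{(\Delta_1^\top v)^2/4}\le\sqrt2\qquad(\|v\|=1). \tag{5}$$

Let $\mathcal H=\{H\succeq0:\operatorname{tr}H\le T\}$, and take $V=H^{1/2}$. Put
$$h_j=\|w_j\|^2=u_j^\top Hu_j,\qquad\chi_j=1/\max\{1,h_j\},\qquad\xi_j=\max\{0,h_j-1\}.$$
We first study a clipped recursion, in which no step overshoots the minimum along its line. (A comparison with a run that omits directions of large curvature is used in [11].) With later factors on the left, define
$$\Gamma_{l,m}=\prod_{j=m+1}^l(I-\chi_jw_jw_j^\top),\qquad\Gamma=\Gamma_{n,0}.$$
All these matrices are contractions.

**Lemma 3.** *Let $A=p^{43}$. With high probability, the following hold for all $H\in\mathcal H$ and all unit vectors $y,z$, where $D=1-\|\Gamma y\|^2$ and $D'=1-\|\Gamma^\top z\|^2$.*

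*(a) For $1\le j\le n$,*
$$\|H^{1/2}\Gamma_{j-1,0}\,y\|^2\le\frac{AD}{j},\qquad\|H^{1/2}\Gamma_{n,j}^\top z\|^2\le\frac{AD'}{n+1-j}.$$

*(b) For $1\le i<j\le n$, $\ \|H^{1/2}\Gamma_{j-1,i}H^{1/2}\|\le A/(j-i)$.*

*(c) $\|\Gamma\|^2\le\big(1+n\lambda_{\min}(H)/(8p)\big)^{-1}$.*

*Proof.* The reversed sequence has the same law as the original, so we may impose each event below on both.

*Step 1: dissipation.* Let $r=p^4$. By Hoeffding's inequality, with high probability the sum of $u_ju_j^\top$ over any $r$ consecutive indices has off-diagonal entries of modulus at most $p^2$. Its diagonal entries equal $p^3$, so it is $\succeq I$.

Along a trajectory $y_j=\Gamma_{j,m}y_m$, put $g_j=H^{1/2}y_j$ and $e_j=u_j^\top g_{j-1}$. Then
$$\|y_{j-1}\|^2-\|y_j\|^2\ge\chi_je_j^2\ge e_j^2/T,\qquad\|g_j-g_{j-1}\|\le T|e_j|. \tag{6}$$
Consider a window of $r$ steps, and let $E$ be the sum of $e_j^2$ over it. Any two gradients in the window differ by at most $T\sqrt{rE}$. Each of them therefore satisfies
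$$\|g_i\|^2\le\sum_j(u_j^\top g_i)^2\le2E+2r^2T^2E.$$
Covering a longer interval by such windows, with no step used more than twice, gives
$$\sum_{i=m}^l\|g_i\|^2\le p^{16}\big(\|y_m\|^2-\|y_l\|^2\big)\qquad(l-m\ge r). \tag{7}$$
For shorter intervals the sum is at most $rT\|y_m\|^2$. It is thus at most $p^{16}\|y_m\|^2$ in all cases.

*Step 2: growth of gradients.* Put $B_j=\chi_ju_ju_j^\top$ and $\bar B=\mathbb EB_j$. By (5) and Jensen's inequality in an eigenbasis of $H$,
$$\Pr(h_j>1)\le\sqrt2e^{-p/(4T)}\le\frac1{2p}.$$
Hence $I/(2p)\preceq\bar B\preceq I/p$. Conjugating by $\bar B^{1/2}$ shows that every power of $I-\bar BH$ has norm at most $\sqrt2$.

Let $\Theta_{l,m}=\prod_{j=m+1}^l(I-B_jH)$. Fix $H$, $m$, $l$ and a coordinate vector $\theta$, and take $y_m=H^{1/2}\theta$. Then $g_j=H\Theta_{j,m}\theta$, and
$$\Theta_{l,m}\theta=(I-\bar BH)^{l-m}\theta-\sum_{j=m+1}^l(I-\bar BH)^{l-j}(B_j-\bar B)g_{j-1}.$$
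Each coordinate of the sum has martingale increments bounded by the predictable quantities $\sqrt2\|g_{j-1}\|$. Stop the sum before $\sum\|g_{j-1}\|^2$ exceeds $p^{17}$. On the event of Step 1, this stopping never occurs. By Azuma's inequality, the stopped coordinate exceeds $p^{11}$ in modulus with probability at most $2e^{-p^5/4}$.

Take a union bound over all entries, all $m,l$, and an $e^{-6p}$-net of $\mathcal H$ with at most $e^{7p^3}$ points. To pass from the net to $\mathcal H$, note that each step moves a unit initial vector by at most $T$, so $\|\Theta_{l,m}\|\le1+nT$ always. Each factor is $(1+T)$-Lipschitz in $H$. Hence $\Theta_{l,m}$ has Lipschitz constant at most $n(1+T)(1+nT)^2\le e^{4p}$. It follows that, with high probability, $\|\Theta_{l,m}\|\le p^{13}$ for all $H,m,l$.

Gradients are propagated by $G_{l,m}=\prod_{j=m+1}^l(I-HB_j)$. Its transpose is a matrix $\Theta$ of the reversed sequence, so $\|G_{l,m}\|\le p^{13}$ as well.

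*Step 3: claims (a) and (b).* By Step 2,
$$\|g_l\|^2\le p^{26}\min_{m\le i\le l}\|g_i\|^2\le\frac{p^{26}}{l-m+1}\sum_{i=m}^l\|g_i\|^2 .$$
Together with (7) on $[0,n]$, this gives the first part of (a). Reversal gives the second. It also gives
$$\|H^{1/2}\Gamma_{l,m}\|^2,\ \|\Gamma_{l,m}H^{1/2}\|^2\le\frac{p^{42}}{l-m+1}.$$
Splitting $\Gamma_{j-1,i}$ at its midpoint gives (b).

*Step 4: claim (c).* Consider
$$S_m=\sum_{j=m+1}^nG_{j-1,m}^\top(B_j-\bar B)G_{j-1,m}.$$
Stop the sum if $\|G_{j-1,m}\|>p^{13}$. Its entries are then martingales with increments at most $p^{26}$. Each exceeds $p^{28}\sqrt n$ in modulus with probability at most $2e^{-p^4/2}$. On the event of Step 2, no stopping occurs and $S_m$ is $e^{6p}$-Lipschitz in $H$. The same net shows that, with high probability, $\|S_m\|\le p^{30}\sqrt n$ for all $H$ and $m$.

Start the trajectory at $y_0=y$. By (7), some $m\le n/2$ has $\|g_m\|^2\le2p^{16}D/n$. By (6),
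$$D\ge\sum_{j>m}g_{j-1}^\top\bar Bg_{j-1}+g_m^\top S_mg_m\ge\frac{n\lambda_{\min}(H)}{4p}\|\Gamma y\|^2-\frac{2p^{46}}{\sqrt n}D .$$
Since $2p^{46}\le\sqrt n$, claim (c) follows. ∎

It remains to control the overshoots $\xi_j$. A union bound over all Hessians is too expensive here. We will instead bound their total effect by a convex function of $H$, which only needs to be checked on matrices of rank one.

Put $k(s)=A/(A+s)$ and $\ell=\lceil\sqrt n\rceil$. There is a random set $\mathcal R\subseteq\{1,\dots,n\}$, independent of the $u_j$, such that for $S=\{j_1<\dots<j_\nu\}$,
$$\Pr(S\subseteq\mathcal R)=\frac{k(j_1+\ell)\,k(j_2-j_1)\cdots k(j_\nu-j_{\nu-1})\,k(n+1+\ell-j_\nu)}{k(n+1+2\ell)}. \tag{8}$$

We obtain it by random cutouts [14]. For each integer $i>-\ell$, delete $[i,i+L_i)$, where the $L_i$ are independent nonnegative integers with $\Pr(L_i\le s)=(A+s)/(A+s+1)$. The product of these probabilities over $0\le s<t$ is $k(t)$. Conditioning on the survival of $n+1+\ell$ and keeping the survivors in $[1,n]$ gives (8).

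Define
$$Z(H)=\mathbb E_{\mathcal R}\exp\Big(2\sum_{j\in\mathcal R}\xi_j\Big).$$
This has the form of a pinning partition function [15].

**Lemma 4.** *With high probability, $Z(H)\le1.01$ for all $H\in\mathcal H$.*

*Proof.* The function $Z$ is convex on the symmetric matrices. At any $H\in\mathcal H$ it has a subgradient $Y\succeq0$, a nonnegative combination of the $u_ju_j^\top$. Take a $1/4$-net of the unit sphere with at most $9^p$ points. Some $v$ in the net has $2v^\top Yv\ge\|Y\|$, and then
$$Z(2Tvv^\top)\ge Z(H)+2Tv^\top Yv-\operatorname{tr}(YH)\ge Z(H).$$
It suffices to show that $\Pr(Z(2Tvv^\top)>1.01)\le e^{-3p}$ for each fixed unit vector $v$.

Fix $H=2Tvv^\top$ and put $q=p/(16T)\ge2$. By (5),
$$\mathbb Ee^{2q\xi_j}\le1+\varepsilon,\qquad\varepsilon=\sqrt2e^{-2q}\le\sqrt2p^{-50}.$$
For fixed $\mathcal R$, the exponential in the definition of $Z$ therefore has $L^q$ norm at most $(1+\varepsilon)^{|\mathcal R|}$.

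Partial fractions give
$$k(s)k(t)\le k(s+t)\big(k(s)+k(t)\big).$$
Hence $\sum_{0<s<t}k(s)k(t-s)\le2Ap\,k(t)$ for $t\le2n$. Expanding $(1+\varepsilon)^{|\mathcal R|}$ over subsets of $\mathcal R$ and using (8), we get
$$\mathbb EZ\le\sum_{\nu\ge0}(2Ap\varepsilon)^\nu\le1.005 .$$
The same expansion on each side of $j$ gives
$$\beta_j:=\mathbb E_{\mathcal R}\big[\mathbf 1_{j\in\mathcal R}(1+\varepsilon)^{|\mathcal R|}\big]\le2\Pr(j\in\mathcal R)\le2k(j+\ell)+2k(n+1+\ell-j).$$
Thus $\sum_j\beta_j^2\le16A^2/\ell$.

Let $X_j$ be the Doob martingale differences of $Z$ with respect to $u_1,\dots,u_n$. The part of $Z$ with $j\notin\mathcal R$ does not depend on $u_j$. The remaining part has $L^q$ norm at most $\beta_j$, by Minkowski's inequality. So $\|X_j\|_q\le2\beta_j$.

Rio's inequality [16] states that $\|\sum X_j\|_q^2\le(q-1)\sum\|X_j\|_q^2$ for martingale differences and $q\ge2$. It yields
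$$\|Z-\mathbb EZ\|_q\le8A\sqrt p\,n^{-1/4}\le e^{-50T}/200 .$$
By Markov's inequality, $\Pr(Z>1.01)\le e^{-50Tq}\le e^{-3p}$. ∎

### C. Main theorems

**Theorem 5.** *Consider any cycle of length $P$, and let $a\ge C\min\{1,\log(2P/p)/p\}$.*

*(i) There are $J\in\mathcal Q$ and $\theta_0\ne0$ with $J(\theta_P)\ge e^{cp\min\{a,1\}}J(\theta_0)$.*

*(ii) If the cycle has an isolated direction, there is $J\in\mathcal Q$ for which the iterates diverge exponentially from almost every $\theta_0$.*

*Proof.* Suppose first that $a\ge32$. By (4), some unit vector $b$ has $\prod_{j\le P}(u_j^\top b)^2\ge(4p)^{-P}$. For $V=xb$, the matrix $M(V)$ is the scalar $\prod_j(1-x^2(u_j^\top b)^2)$. By (3), its modulus reaches $2(a/16)^P>2^p$ for some $|x|\le\sqrt T$. Both claims follow.

Now let $a<32$. Taking $C\ge32$, we have $T\ge C\log(2R)$. Put
$$K=\lfloor e^{-36}T\rfloor,\qquad X^2=e^{35}K,\qquad N=R(X^2+8).$$
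If $C$ is large, then $K$ exceeds any prescribed constant and $e^K\ge6R$. We also have $K\le32e^{-36}p$ and $X^2+5\le T$.

In each part we will choose an integer $L\ge K$, a unit vector $b$, and a vector $v_0\perp b$ with $\|v_0\|\le2$. The numbers $t_j=u_j^\top b$ will satisfy
$$\prod_{j\le L}t_j^2\ge\Big(\frac{3e^{-28}}{4K}\Big)^L. \tag{9}$$
We then use the two-column matrices
$$V=[\,v_0+xb,\ \ zb\,],\qquad|x|\le X,\quad|z|\le1 .$$
They satisfy $\|V\|_F^2\le T$ and $w_j=(s_j,zt_j)^\top$, where $s_j=u_j^\top v_0+xt_j$. The entries of $M$ are polynomials in $z$. For complex $|z|\le2$,
$$\|M\|\le\prod_j(1+s_j^2+4t_j^2)\le e^N .$$

Let $\Phi(x)$ be any real polynomial of degree $2L-1$ or $2L-2$ with leading coefficient $\pm\prod_{j\le L}t_j^2$. By (3) and (9),
$$\max_{|x|\le X}|\Phi(x)|\ge\frac{e^{5L}}{X^2}>25LN^2e^L. \tag{10}$$
The last inequality holds because $N\le e^{36}Le^L$ and $L$ is large.

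*Proof of (i).* Apply Lemma 2 to $u_1,\dots,u_P$ with $\rho=R$, and take $v_0=u_{L+1}$. Then (9) holds. For all $x$ and $z$, factor number $L+1$ in (2) equals $\Pi=\operatorname{diag}(0,1)$. Consequently the later steps do not contribute to the derivative
$$\Phi(x):=\frac{\partial M_{21}}{\partial z}\Big|_{z=0}=-\sum_{j\le L}s_jt_j\prod_{i<j}(1-s_i^2).$$
This polynomial has degree $2L-1$ and the leading coefficient required in (10).

If $\|M(V)\|\le e^K$ for all our matrices $V$, then Lemma 1 applied to $e^{-K}M_{21}$ gives $|\Phi(x)|\le e^{K+1}N$. This contradicts (10). Hence some $V$ has $\|M(V)\|^2>e^{2K}$, which proves (i).

*Proof of (ii).* Cyclic shifts preserve the spectral radius of $M$, so we may assume that $u_P$ is isolated. For $j\le Q=\lfloor P/4\rfloor$, the projection of $u_j$ onto $u_P^\perp$ has squared norm at least $3/4$. Let $x_j$ be this projection, normalized.

Lemma 2 with $\rho=4R/3$ gives $L$ and a unit vector $b$ that satisfies (9) and is orthogonal to both $u_P$ and $u_{L+1}$. Take
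$$v_0=\frac{u_P+u_{L+1}}{1+u_P^\top u_{L+1}} .$$
Then $\|v_0\|\le2$, and factors $L+1$ and $P$ in (2) both equal $\Pi$. Write $M=\Pi M''\Pi M'$, where $M'$ is the product of the first $L$ factors. The matrix $M$ has rank at most one, and its trace factorizes:
$$\operatorname{tr}M=M''_{22}\,M'_{22}.$$
Both factors equal $1$ at $z=0$.

Suppose that the spectral radius of $M$ is at most one for all our matrices $V$, and fix $x$. Then $|\operatorname{tr}M|\le1$ for $z\in[-1,1]$. By Lemma 1, the trace has no zero in $|z|\le1/(5N)$, and so neither has $M'_{22}$.

Now $M'_{22}$ is a polynomial of degree at most $L$ in $z^2$. Its coefficient of $z^2$ is minus the sum of its reciprocal roots in that variable, so it has modulus at most $25LN^2$. By direct expansion, this coefficient is
$$\Phi(x)=-\sum_{j\le L}t_j^2+\sum_{i<j\le L}s_it_is_jt_j\prod_{i<l<j}(1-s_l^2).$$
Only the term $(i,j)=(1,L)$ has degree $2L-2$, and its leading coefficient is $\pm\prod_{j\le L}t_j^2$. This contradicts (10). Some $V$ therefore gives spectral radius greater than one, which proves (ii). ∎

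**Theorem 6.** *With high probability, the cycle produced by Algorithm 1 has the following property. For all $a\le T/p$, all $\theta_0$ and all $J\in\mathcal Q$, with $\mu=\lambda_{\min}(\nabla^2J)$,*
$$J(\theta_P)\le\exp\Big(-\tfrac1{20}\min\{a\mu P,\ p\}\Big)J(\theta_0).$$

*Proof.* Work on the events of Lemmas 3 and 4. Let $H\in\mathcal H$, and let $M$ be the product (2) over $u_1,\dots,u_n$, with $V=H^{1/2}$.

A true factor differs from the clipped one only if $\xi_j>0$. In that case it equals the clipped factor minus $\xi_j\hat w_j\hat w_j^\top$. Here $\hat w_j=H^{1/2}u_j/\sqrt{h_j}$ is a unit vector, and $\|u_j/\sqrt{h_j}\|\le1$.

For unit vectors $y,z$, expand $z^\top(M-\Gamma)y$ over the nonempty sets $S=\{j_1<\dots<j_\nu\}$ of positions at which this correction is chosen. Lemma 3(a) bounds the two end factors. By Lemma 3(b), each middle factor satisfies
$$|\hat w_j^\top\Gamma_{j-1,i}\hat w_i|\le\min\{1,A/(j-i)\}\le2k(j-i).$$
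The term indexed by $S$ thus has modulus at most
$$\frac{A\sqrt{DD'}}{\sqrt{j_1(n+1-j_\nu)}}\;\prod_{i<\nu}k(j_{i+1}-j_i)\prod_{j\in S}2\xi_j .$$

For $1\le j\le n$ we have $A+j+\ell\le4\sqrt{nj}$, that is, $j^{-1/2}\le4\sqrt n\,k(j+\ell)/A$. Also $k(n+1+2\ell)\le A/n$. By (8) and Lemma 4,
$$|z^\top(M-\Gamma)y|\le16\sqrt{DD'}\sum_{S\ne\emptyset}\Pr(S\subseteq\mathcal R)\prod_{j\in S}2\xi_j\le16\sqrt{DD'}\,(Z(H)-1)\le\tfrac14\sqrt{DD'} .$$

Both $D$ and $D'$ are at most $2(1-z^\top\Gamma y)$. Hence $z^\top My\le(1+z^\top\Gamma y)/2$, and so $\|M\|\le(1+\|\Gamma\|)/2$. The rescaled Hessian has smallest eigenvalue $ap\mu$, so Lemma 3(c) gives
$$\|M\|\le\tfrac12+\tfrac12(1+na\mu/8)^{-1/2}\le1-\tfrac1{40}\min\{na\mu,1\}.$$

Every pass is an orthogonal image of $\Delta_1,\dots,\Delta_n$, and $\mathcal H$ is orthogonally invariant. The bound therefore holds for all $P_0>p$ passes. Multiplying these bounds and squaring proves the theorem. ∎

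**Theorem 7.** *For all $p\ge2$ and $P\ge p+1$,*
$$\frac cp\min\Big\{\log\frac{2P}p,\ \frac p{\log p}\Big\}\ \le\ a^*(p,P)\ \le\ \frac Cp\min\Big\{\log\frac{2P}p,\ p\Big\}.$$
*In particular, $a^*(p,P)=\Theta(\log(2P/p)/p)$ for $P\le e^{p/\log p}$. The same bounds hold for the supremum of the stable step-sizes over cycles of length at most $P$ that have an isolated direction.*

*Proof.* Both upper bounds follow from Theorem 5.

For $m$ at least a large absolute constant $m_0$, apply Theorem 6 in dimension $m$ with $T=m/(400\log m)$. The resulting cycle has length
$$P_m\le4m^{201}e^{m/(2\log m)}\le e^{m/\log m}.$$
Choose the largest integer $m\in[m_0,p/3]$ with $m/\log m\le\log(P/p)$. Section III-B gives a cycle of length at most $P$, with an isolated direction, for which $m/(400p\log m)$ is safe. By the maximality of $m$, this step-size has the required order.

If there is no such $m$, the minimum in the lower bound is at most an absolute constant. The circulant cycle with $a=2/p$ then suffices. ∎

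## V. Discussion of Results

The table lists step-sizes in units of $1/\operatorname{tr}H$. The first row refers to descent in expectation, and the other rows to safe step-sizes.

| Perturbations | Cycle length | Step-size |
|---|---|---|
| Independent Bernoulli | none | at least $1/3$ |
| Circulant cycle of [5] | $p+1$ | $(2+O(1/p))/p$ |
| Best cycle | $O(p)$ | $\Theta(1/p)$ |
| Best cycle | $p^s$, fixed $s>1$ | $\Theta(\log p/p)$ |
| Best cycle | $\exp(p^s)$, fixed $0<s<1$ | $\Theta(p^{s-1})$ |
| Best cycle | $\exp(p/\log p)$ | $\Theta(1/\log p)$ |

- The circulant cycle is optimal up to a constant among cycles of linear length, and up to a logarithm among those of polynomial length.
- For the long cycles, the larger step-size gives faster convergence. When $a\mu P\le p$, Theorem 6 gives the rate $a\mu/20$ per step. This is the order of the Bernoulli guarantee at the same step-size.
- There is no conflict with the asymptotic theory of [5], since a vanishing step-size eventually becomes safe. Our bounds concern constant step-sizes.

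## VI. Conclusions

We have shown that the step-size supported by a deterministic cycle grows only logarithmically with its length, and that this growth is attained for all lengths up to $e^{p/\log p}$. The constants in the proofs are very large, so the constructions establish the order of growth and are not practical designs.

Two questions remain open. For longer cycles our bounds differ by at most a factor of order $\log p$, and we have not shown that exponential length suffices for a dimension-free step-size. Also, the bound on safe step-sizes holds for every cycle, whereas our proof of divergence uses an isolated direction. We do not know whether that assumption is needed.
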